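# Piecewise Linearization of Arbitrary Norms of $\mathbb R^2$: the Exact Worst-Case Number of Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies the linearization of optimization problems in which an arbitrary norm of $\mathbb R^2$ appears in the constraints or in the objective. Duguet et al. [2022] found the minimum number of pieces that achieves a given relative error when the unit ball is a disk or an ellipse. We determine, for every error, the minimum number of pieces that suffices for all norms of the plane. Pieces are counted in the two original variables. With $p\ge3$ pieces, the optimal worst-case error is $1/(2\cos\frac{\pi}{p+1}-1)-1$ for odd $p$ and $\frac12(1/\cos\frac{2\pi}{p+2}-1)$ for even $p$. It is attained when the unit ball is a regular polygon with $p+1$ or $p+2$ sides, respectively. The case $p=4$ is a theorem of Asplund. Consequences are given for objective functions, asymmetric constraints and a beam layout problem.

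## 1 Introduction

Many mixed-integer nonlinear programs contain distances in the plane, either as costs or as proximity and separation constraints. These distances need not be euclidean: the unit ball may describe an anisotropic travel cost or the footprint of an antenna. Replacing the norm by a piecewise linear function gives a mixed-integer linear program (MILP) with a guaranteed error [Geißler et al., 2012]. Each piece costs an inequality or a term in a disjunction, so one wants as few pieces as possible.

For functions of one variable, approximations with the fewest pieces can be computed [Rebennack and Kallrath, 2015, Ngueveu, 2019]. For two variables, exact answers are known only in special cases; see the review in Duguet et al. [2026]. The closest result is that of Duguet et al. [2022]. They prove that the best relative error for the euclidean norm with $p$ pieces is $1/\cos\frac\pi p-1$, which the linearization of Camino et al. [2019] attains. A linear change of variables carries their theorem to ellipses, but to no other norm. Formulations with auxiliary variables [Ben-Tal and Nemirovski, 2001] measure size differently and are not considered here.

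Convex geometry provides the order of magnitude for general norms. In the plane, $O(\epsilon^{-1/2})$ pieces suffice for an error $\epsilon$ [Dudley, 1974, Bronshtein and Ivanov, 1975]. Barvinok [2014] and Naszódi et al. [2020] give bounds in every dimension, with unspecified constants. To our knowledge, the only sharp planar bound is that of Asplund [1960]: four pieces always achieve the error $1/2$; see also Lassak and Szarek [2026]. For two other error criteria, Ahn et al. [2008] show that the hardest figures to approximate by inscribed $k$-gons have $k+1$ vertices.

The main contribution of this article is the sharp bound for every $p\ge3$, and hence the exact worst-case number of pieces for every error (Theorem 8). This number is $\pi/\sqrt\epsilon+O(1)$, compared with $\pi/\sqrt{2\epsilon}+O(1)$ for the disk.

The proof borrows three tools. The greedy construction of nested polygons is classical [Aggarwal et al., 1989]. The idea of measuring a boundary by sectors of both the body and its polar comes from Naszódi et al. [2020]. The bound on the volume product of polygons is due to Meyer and Reisner [2011]. The new step selects two interlaced sequences of boundary points and uses them to deform the unit ball into a polygon.

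Section 2 describes the linearization and proves the main theorem. Section 3 treats objective functions and asymmetric constraints. Section 4 applies the result to beam layout, and Section 5 concludes.

## 2 Linearization of an Arbitrary Norm

We first describe the method and its error. We then prove the geometric results needed for the upper bound, and finish with the minimum number of pieces.

### 2.1 Method Description

Let $K=-K$ be the unit ball of a norm $\|\cdot\|$ of $\mathbb R^2$. Its area is $|K|$ and its polar is $K^\circ=\{u:\langle u,x\rangle\le1\ \forall x\in K\}$. Fix $\gamma\in(0,1)$. We look for a polygon $P=\{x:\langle a_i,x\rangle\le1,\ i=1,\dots,p\}$ such that

$$\gamma K\subset P\subset K. \tag{1}$$

The function $F(x)=\max_i\langle a_i,x\rangle$ then satisfies $\|x\|\le F(x)\le\|x\|/\gamma$. The constraint $\|x\|\le\Delta$ is replaced by $F(x)\le\Delta$, which is a system of $p$ inequalities. The constraint $\|x\|\ge\Delta$ is replaced by $\gamma F(x)\ge\Delta$, which is a disjunction of $p$ inequalities.

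Call $K$ *smooth* if its boundary is $C^2$ with positive curvature. Every unit ball is a limit of smooth ones. For smooth $K$, let $x(s)$ be the boundary point whose outer normal has polar angle $s$. Let $u(s)\in\partial K^\circ$ be this normal, scaled so that $\langle x(s),u(s)\rangle=1$. Both vectors change sign when $s$ increases by $\pi$.

For $s\le t\le s+\pi$, the products $\langle x(s),u(t)\rangle$ and $\langle u(s),x(t)\rangle$ decrease strictly from $1$ to $-1$ as $[s,t]$ grows. The conditions

$$\langle x(s),u(H_0(s))\rangle=\gamma,\qquad \langle u(s),x(H_1(s))\rangle=\gamma,\qquad s<H_i(s)<s+\pi$$

therefore define increasing homeomorphisms $H_0,H_1$ of $\mathbb R$. They commute with the shift by $\pi$ and are $C^1$ by the implicit function theorem. Set $U=H_1\circ H_0$. The chord from $x(s)$ to $x(U(s))$ is tangent to $\gamma K$, and the method takes successive chords of this kind.

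**Lemma 1.** *Let $K$ be smooth. A convex polygon with at most $p$ sides satisfying (1) exists if and only if $U^p(s)\ge s+2\pi$ for some $s$. If $p$ is even and $U^{p/2}(s)\ge s+\pi$ for some $s$, there is one that is symmetric about the origin.*

*Proof.* Suppose $U^p(s)\ge s+2\pi$. Put $s_i=\min(U^i(s),s+2\pi)$ and $P=\operatorname{conv}\{x(s_i):0\le i<p\}$. Let $t\in[s_i,s_{i+1}]$. If $t\le H_0(s_i)$, then $\langle x(s_i),u(t)\rangle\ge\gamma$. Otherwise $H_1(t)\ge s_{i+1}$, so $\langle u(t),x(s_{i+1})\rangle\ge\gamma$. Comparing support functions gives (1). For the symmetric statement, do the same on $[s,s+\pi]$ and add the opposite points.

Conversely, let $P$ satisfy (1). Push its vertices radially to $\partial K$ and take their convex hull, which preserves (1). A side $[x(a),x(b)]$ has an outer normal $u(t)$ with $a<t<b<a+\pi$, and $\langle u(t),\cdot\rangle\ge\gamma$ on that side. Thus $t\le H_0(a)$ and $b\le H_1(t)\le U(a)$. Iterating over the sides concludes the proof. □

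For the disk, $U(s)=s+2\arccos\gamma$, so Lemma 1 gives back the count of Duguet et al. [2022].

### 2.2 Approximation Error

**Definition 2.** A polygon $P$ is an *inner approximation* of $K$ with error at most $\epsilon$ if $P\subset K\subset(1+\epsilon)P$. It is an *outer approximation* with error at most $\epsilon$ if $K\subset P\subset(1+\epsilon)K$. The least error of a polygon with at most $p$ sides is denoted $\epsilon_p(K)$.

For a disk, this is the error used by Duguet et al. [2022]. A dilation exchanges inner and outer approximations. A nonconvex polygon can be replaced by its convex hull without increasing the error or the number of sides. It is thus enough to study (1), with

$$\gamma=\frac1{1+\epsilon},\qquad \sigma:=1-\gamma=\frac{\epsilon}{1+\epsilon}.$$

For $p\ge3$, let $q$ be the smallest even integer larger than $p$, and define

$$\sigma_p^*=\frac{\sin^2(\pi/q)}{\sin^2(p\pi/2q)}=\begin{cases}4\sin^2\frac{\pi}{2p+2}&p\text{ odd},\\[2pt] \tan^2\frac{\pi}{p+2}&p\text{ even}.\end{cases}$$

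The corresponding error is

$$\epsilon_p^*=\frac{\sigma_p^*}{1-\sigma_p^*}=\begin{cases}\dfrac1{2\cos\frac{\pi}{p+1}-1}-1&p\text{ odd},\\[10pt] \dfrac12\left(\dfrac1{\cos\frac{2\pi}{p+2}}-1\right)&p\text{ even}.\end{cases}\tag{2}$$

**Proposition 3.** *If $K$ is a regular $q$-gon centered at the origin, then $\epsilon_p(K)\ge\epsilon_p^*$.*

*Proof.* We use a Sturm comparison. Parametrize $\partial K$ by a $q$-periodic map $v$, affine between consecutive integers, such that the points $v(j)$ are the vertices. Let $P$ satisfy (1) and have at most $p$ sides. As in Lemma 1, assume that its vertices are the points $v(b_i)$, with $b_0<\dots<b_k=b_0+q$ and $k\le p$.

Let $\omega=p\pi/q\in(0,\pi)$. Let $y$ interpolate linearly the values $y(j)=\sin(\omega j+\varphi)$, with $\varphi$ chosen so that $y(b_0)=0$. On each $[j,j+1)$, the function $y$ has as many zeros as $\sin(\omega t+\varphi)$. Since $q\omega=p\pi$, its zeros in $[b_0,b_0+q]$ are $b_0=z_0<\dots<z_p=b_0+q$.

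Take the least $i$ with $b_{i+1}\ge z_{i+1}$. Then $[z_i,z_{i+1}]\subset[b_i,b_{i+1}]$. After a change of sign, $y>0$ on $(z_i,z_{i+1})$. Write the corresponding side of $P$ as $\langle a,\cdot\rangle=1$ and put $h(t)=\langle a,v(t)\rangle$. On $[b_i,b_{i+1}]$ we have $1\le h\le1/\gamma$.

At an integer $j$, the slope of $h$ jumps by $-4\sin^2(\pi/q)h(j)$ and the slope of $y$ jumps by $-4\sin^2(\omega/2)y(j)$. Hence $W=y'(h-1)-h'y$ is constant between integers, and its jump at $j$ is

$$4\sin^2(\omega/2)\,y(j)\,\bigl(1-(1-\sigma_p^*)h(j)\bigr).$$

Now $W\ge0$ just after $z_i$ and $W\le0$ just before $z_{i+1}$. The interval $(z_i,z_{i+1})$ contains an integer, so one of its integers $j$ has a nonpositive jump. This gives $1/(1-\sigma_p^*)\le h(j)\le1/\gamma$, that is, $\sigma\ge\sigma_p^*$. □

### 2.3 Interlaced Chains

A *contact pair* of a symmetric convex body $Q$ is a pair $(x,u)\in\partial Q\times\partial Q^\circ$ with $\langle x,u\rangle=1$. These pairs form a closed curve, oriented counterclockwise, and an *arc* is a portion of this curve. The *length* of an arc is the area swept by $[0,x]$ plus the area swept by $[0,u]$. A half-turn has length $(|Q|+|Q^\circ|)/2$.

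We use two known inequalities:

$$\sqrt{|Q||Q^\circ|}\le\pi, \tag{3}$$

$$\sqrt{|Q||Q^\circ|}\le q\sin(\pi/q)\quad\text{if $Q$ is a polygon with at most $q$ vertices.} \tag{4}$$

Inequality (3) is the planar Blaschke–Santaló inequality. Inequality (4) is due to Meyer and Reisner [2011]; see also Alexander et al. [2019, Theorem 4.1]. We also use the identity

$$\det(a,b)\det(c,d)=\langle a,c\rangle\langle b,d\rangle-\langle a,d\rangle\langle b,c\rangle. \tag{5}$$

In the rest of this subsection $K$ is smooth, and its arcs are identified with parameter intervals. A *link of type* $i\in\{0,1\}$ is an interval $[s,t]$ with $t\ge H_i(s)$.

A *chain* is an increasing sequence whose terms have alternating types $0$ and $1$, such that a term of type $i$ and its successor bound a link of type $i$. The *vector* of a term $z$ is $x(z)$ for type $0$ and $u(z)$ for type $1$. If two consecutive terms are at most $\pi$ apart, their vectors have scalar product at most $\gamma$. Two chains are *opposite* if terms with the same index have different types.

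**Lemma 4.** *Every link has length at least $\sqrt\sigma$.*

*Proof.* Shorten the link so that $t=H_i(s)$. By (5),

$$\det(x(s),x(t))\det(u(s),u(t))=1-\langle x(s),u(t)\rangle\langle u(s),x(t)\rangle\ge\sigma,$$

because one product equals $\gamma$ and the other is at most $1$. The two swept sectors contain triangles whose areas are half these determinants. The arithmetic-geometric mean inequality concludes. □

An arc that carries two opposite chains can be made longer than Lemma 4 predicts. For chains of $m\ge1$ links, the gain is

$$E(m)=(m+1)\cos\frac{\pi}{2m+2}-m.$$

The function $E$ is concave, since the second derivative of $z\cos(c/z)$ is $-c^2z^{-3}\cos(c/z)$. It tends to $1$, so it is increasing and smaller than $1$. Truncated to three decimals, the values $E(1),\dots,E(5)$ are

$$0.414,\quad0.598,\quad0.695,\quad0.755,\quad0.795. \tag{6}$$

To *replace* an arc means to substitute another convex arc with the same end pairs, and to do the same symmetrically. The result is again a symmetric convex body. A *move of type* $0$ is an arc along which $u$ is fixed, and a *move of type* $1$ is an arc along which $x$ is fixed. These correspond to sides and vertices.

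**Proposition 5.** *Let $X_0,\dots,X_m$ and $Y_0,\dots,Y_m$ be opposite chains from $s$ to $t$, with $X_l\le Y_l\le X_{l+1}$ for $l<m$. Assume $t-s\le\pi$, with strict inequality if $m=1$. Then $[s,t]$ can be replaced by an arc of length at least $(m+E(m))\sqrt\sigma$ made of $m+2$ moves of alternating types. The first move has the type of $X_0$, and the last has the type of $Y_m$.*

*Proof.* Set $N=m+1$, $I_0=\{s\}$, $I_N=\{t\}$, and $I_l=[X_{l-1},X_l]$ for $1\le l\le m$. Assign the terms $X_l$ and $Y_{l-1}$, when they exist, to $I_l$. They lie in $I_l$ and have the same type, which we call the type of $I_l$.

*Construction.* If $I_l$ has type $0$, let $\langle w_l,\cdot\rangle=1$ be the line through the chord of $I_l$, or the tangent line if $l\in\{0,N\}$. The polar angle of $w_l$ lies in $I_l$, and in its interior if $0<l<N$. The normals of successive lines therefore turn by angles in $(0,\pi)$.

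If $I_l$ has type $1$, let $w_l$ be the intersection of the lines of $I_{l-1}$ and $I_{l+1}$. For $l=0$ or $l=N$, take $x(s)$ or $x(t)$ instead. Whatever the types, $w_0$ is one member of the contact pair at $s$; call the other $w_{-1}$. Define $w_{N+1}$ likewise at $t$.

Cut $K$ along the chords, then extend successive lines until they meet. This gives a convex arc with the original end pairs. In its move $l$, one member of the pair stays at $w_l$ while the other runs from $w_{l-1}$ to $w_{l+1}$. Thus $\langle w_l,w_{l+1}\rangle=1$, and the length is $\frac12\sum_{l=0}^Nd_l$, where $d_l=\det(w_{l-1},w_{l+1})\ge0$.

*Transfer of the chains.* The vector of a term $z$ assigned to $I_l$ can be brought onto $[w_{l-1},w_{l+1}]$ by a scaling factor in $(0,1]$. For type $0$, project $x(z)$ radially onto the chord. For type $1$, the direction of $u(z)$ lies between $w_{l-1}$ and $w_{l+1}$. So $w_l$ maximizes $\langle u(z),\cdot\rangle$ on the new body, which contains $x(z)$, and the factor is $1/\langle u(z),w_l\rangle\le1$.

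Since $\gamma>0$, consecutive scaled vectors of a chain still have scalar product at most $\gamma$. For either chain, write the scaled vector in $I_l$ as $(1-\theta_l)w_{l-1}+\theta_lw_{l+1}$. Expanding the scalar product and using (5) gives

$$\sigma\le(1-\theta_l)\theta_{l+1}\bigl(1-\langle w_{l-1},w_{l+2}\rangle\bigr)=(1-\theta_l)d_l\cdot\theta_{l+1}d_{l+1}.$$

*Summation.* For nonnegative weights $\chi_l$, it follows that

$$2\chi_l\chi_{l+1}\sqrt\sigma\le\chi_l^2(1-\theta_l)d_l+\chi_{l+1}^2\theta_{l+1}d_{l+1}.$$

Let $\alpha=\pi/2N$. Sum these inequalities along $X$ with $\chi_l=\cos l\alpha$, and along $Y$ with $\chi_l=\sin l\alpha$. The chain $X$ has no term assigned to $I_N$ and $Y$ has none assigned to $I_0$, but the corresponding weights vanish. Hence

$$2\sqrt\sigma\sum_{l=0}^{N-1}\cos l\alpha\cos(l+1)\alpha\le\sum_{l=0}^Nd_l\cos^2l\alpha,$$

and the same holds with sines. Adding the two gives $2N\sqrt\sigma\cos\alpha\le\sum_ld_l$, as required. □

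It remains to find suitable chains.

**Lemma 6.** *There is an $s$ such that $H_0(s)=H_1(s)$.*

*Proof.* Let $J$ be the rotation by $\pi/2$. Then $x'(s)=g(s)Ju(s)$ for a positive periodic function $g$. With $t=H_1(s)$,

$$d\det(x(s),x(t))=\langle x(s),u(t)\rangle g(t)\,dt-\gamma g(s)\,ds.$$

Integrating over a full turn gives $\int(\langle x(s),u(t)\rangle-\gamma)g(t)\,dt=0$. The integrand vanishes somewhere, and there $t=H_0(s)$. □

**Proposition 7.** *Let $(n,T)=(p,2\pi)$ for odd $p$, and $(n,T)=(p/2,\pi)$ for even $p$. Assume $U^n(s)<s+T$ for all $s$. Then there are opposite chains $X_0,\dots,X_p$ and $Y_0,\dots,Y_p$ such that*

$$X_0=Y_0,\qquad X_p=Y_p=X_0+\pi,\qquad X_i\le Y_{i+1},\qquad Y_i\le X_{i+1}.$$

*For even $p$, we can also require two further properties. First, $X_a=Y_a$ for some $1\le a\le n$. Second, the other indices in $\{1,\dots,p-1\}$ split into $n-1$ indices with $X_i\le Y_i$ and $n-1$ indices with $X_i\ge Y_i$.*

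*Proof.* *Coordinates.* As is usual for circle maps, average the iterates and set $\nu_0=\frac2T\sum_{j=0}^{n-1}U^j$. The assumption gives $\nu_0\circ U\le\nu_0+2$, hence $\nu_0\circ H_1-1\le\nu_0\circ H_0^{-1}+1$. For $\tau\in[0,1]$, let

$$\nu_1=(1-\tau)(\nu_0\circ H_1-1)+\tau(\nu_0\circ H_0^{-1}+1).$$

Read the indices of $\nu$ and $H$ modulo $2$. Both $\nu_i$ are increasing homeomorphisms, and

$$\nu_i(s+\pi)=\nu_i(s)+p,\qquad \nu_{i+1}\circ H_i\le\nu_i+1. \tag{7}$$

Since $H_i(s)>s$, we also have $|\nu_0-\nu_1|<1$.

For $r\in\mathbb R$ and $i\in\mathbb Z$, define $s_i$ by $(\nu_0+\nu_1)(s_i)=2(r+i)$, and set $\zeta_i=\frac{(-1)^i}{2}(\nu_0-\nu_1)(s_i)$. Then

$$\nu_i(s_i)=r+i+\zeta_i,\qquad \nu_{i+1}(s_i)=r+i-\zeta_i. \tag{8}$$

The numbers $\zeta_i$ depend continuously on $(\tau,r)$ and satisfy

$$|\zeta_i|<\tfrac12,\qquad \zeta_{i+p}=(-1)^p\zeta_i,\qquad \zeta_i(\tau,r+1)=-\zeta_{i+1}(\tau,r).$$

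*The difference $\zeta_0-\zeta_1$ cannot keep a strict sign.* Suppose it is positive for all $(\tau,r)$. By (8), $\nu_0(s_1)>\nu_1(s_0)+1$ and $\nu_1(s_1)<\nu_0(s_0)+1$. The first inequality and (7) give $s_1>H_1(s_0)$. For $\tau=1$, the second gives $s_1<H_0(s_0)$. As $s_0$ ranges over $\mathbb R$, this contradicts Lemma 6. If the difference is always negative, $\tau=0$ gives $H_0<H_1$ in the same way.

*Choice of a level $c$.* Let $p$ be odd. If $\zeta_0$ never vanished, it would keep one sign and $\zeta_1$ the other. So there is $(\tau,r)$ with $\zeta_0=\zeta_p=0$, and we set $c=0$.

Let $p=2n$. Suppose the $n$th and $(n+1)$st largest of $\zeta_0,\dots,\zeta_{p-1}$ are never equal. By connectedness, the set $S\subset\mathbb Z/p\mathbb Z$ of indices of the $n$ largest values does not depend on $(\tau,r)$. Replacing $r$ by $r+1$ shows that $i\in S$ if and only if $i+1\notin S$. Then $\zeta_0-\zeta_1$ keeps a strict sign, which is impossible. So the two middle values coincide for some $(\tau,r)$, and we let $c$ be their common value.

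*The chains.* Define

$$X_i=\nu_i^{-1}(r+i+c),\qquad Y_i=\nu_{i+1}^{-1}(r+i-c),$$

of types $i$ and $i+1$ modulo $2$. They are chains by (7). The inequalities $X_i\le Y_{i+1}$ and $Y_i\le X_{i+1}$ follow from $|c|<1/2$. By (8), $\zeta_i\ge c$ implies $X_i\le s_i\le Y_i$, and $\zeta_i\le c$ implies $Y_i\le s_i\le X_i$. Moreover $s_{i+p}=s_i+\pi$. This proves the odd case. In the even case, renumber the terms so that the two middle values have indices $0$ and $a\le n$. □

### 2.4 Minimality of the Number of Scalar Products

**Theorem 8.** *Let $p\ge3$ and let $\epsilon_p^*$ be given by (2). The unit ball of every norm of $\mathbb R^2$ has inner and outer approximations with at most $p$ sides and error at most $\epsilon_p^*$. For even $p$, they can be chosen symmetric about the origin. When the unit ball is the regular polygon with $2\lfloor p/2\rfloor+2$ sides, no smaller error is possible.*

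*Consequently, for every $\epsilon_0>0$, the least number of scalar products that achieves the error $\epsilon_0$ for every norm of $\mathbb R^2$ is*

$$\min\{p\ge3:\epsilon_p^*\le\epsilon_0\}.$$

The proof needs a version of Proposition 5 for chains that cross. Take the chains of Proposition 7. Give each index in $\{1,\dots,p-1\}$, except $a$ in the even case, a sign: $+$ requires $X_i\le Y_i$ and $-$ requires $X_i\ge Y_i$. In the even case, use each sign $n-1$ times. A *crossing* is a pair of consecutive indices with different signs.

If $i<j$ and all indices strictly between them have a sign, the arc

$$B_{i,j}=[\min(X_i,Y_i),\max(X_j,Y_j)]$$

is a *block* of size $j-i$. A crossing $(k,k+1)$ with $i<k<k+1<j$ splits it into $B_{i,k}$, one link, and $B_{k+1,j}$. Indeed, the chain that is ahead at index $k$ is behind at index $k+1$, and its link fills the gap.

**Corollary 9.** *A block of size $m$ can be replaced by an arc of length at least $(m+E(m))\sqrt\sigma$.*

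*Proof.* If the inner indices have no crossing, move the end terms of both chains to the ends of the block. This only enlarges links. Proposition 5 then applies, possibly with $X$ and $Y$ exchanged. A block of size $1$ is shorter than a half-turn because $p\ge3$.

Otherwise, split the block into a link and two blocks of sizes $b,b'\ge1$, with $b+b'=m-1$. By induction and Lemma 4, it suffices that $E(b)+E(b')\ge E(m)$. For $b=b'=1$, this follows from (6). In all other cases the left side is at least $E(1)+E(2)>1$. □

*Proof of Theorem 8.* Proposition 3 gives the lower bound. For $p=4$, the upper bound is the theorem of Asplund [1960]: every symmetric planar convex body $K$ satisfies $P\subset K\subset\frac32P$ for some parallelogram $P$ centered at the origin.

Let $p\ne4$. It suffices to obtain (1) for smooth $K$ and every $\sigma\in(\sigma_p^*,1)$, since the general case follows by taking limits of the vertices. Suppose the required polygon does not exist. By Lemma 1, Proposition 7 applies. We show that $\sigma\le\sigma_p^*$, a contradiction.

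Split the half-turn $[X_0,X_p]$ at $X_a$ if $p$ is even, and at some crossings chosen below. Let $m_1,m_2,\dots$ be the sizes of the resulting blocks, and put $G=\sum_jE(m_j)$. The sizes and the number of separate links add up to $p$. Replacing the blocks thus yields a symmetric convex body $Q$ whose half-turn has length at least $(p+G)\sqrt\sigma$. The construction commutes with dilations of $K$, so we may assume $|Q|=|Q^\circ|$. Hence

$$(p+G)\sqrt\sigma\le\sqrt{|Q||Q^\circ|}. \tag{9}$$

**Case 1: there is no crossing.** For odd $p$ there is one block, of size $p$. Proposition 5 replaces it by $p+2$ moves, of which the first and the last have the same type. The last merges with the first move of the next half-turn.

For $p=2n$, each sign occurs $n-1$ times, so $a=n$ and the two blocks have opposite signs. Say $X_i\le Y_i$ on the first. Each block is replaced by $n+2$ moves. The two moves that meet at index $n$ have the type of $Y_n$, and those that meet at index $0$ have the type of $X_0$. Both pairs merge.

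In both situations a half-turn consists of $q$ alternating moves, so $Q$ has at most $q$ vertices. By the definition of $E$, we have $p+G=q\sin(p\pi/2q)$ for both parities. Now (4) and (9) give $\sigma\le\sigma_p^*$.

**Case 2: $p=2n\ge6$ and there is a crossing.** We claim that we can obtain one of the following:

- (i) three blocks with sizes in $[1,n-1]$ and total size $2n-1$;
- (ii) four blocks with total size $2n-2$.

If $a=n$, the balance of signs forces a crossing in both $B_{0,n}$ and $B_{n,2n}$, which gives (ii).

If $a<n$, the block $B_{a,2n}$ has between $n$ and $2n-2$ inner indices. Among them, take the maximal run of equal signs that contains a middle index. Let it have $k$ indices, with $b$ inner indices before it and $b'$ after it. Then $k,b,b'\le n-1$, and by symmetry we may assume $b\le b'$.

- If $b=0$, splitting after the run gives sizes $a,k,b'$, which is (i).
- If $b\ge1$ and $k=1$, then $b\le n-2$. Splitting after the run gives sizes $a,b+1,b'$, which is (i).
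- If $b\ge1$ and $k\ge2$, splitting at both ends of the run gives sizes $a,b,k-1,b'$, which is (ii).

This proves the claim. By concavity of $E$,

$$G\ge\min\{E(1)+2E(n-1),\ 3E(1)+E(2n-5)\}.$$

The values (6) give the following comparison.

| $p$ | $6$ | $8$ | $10$ | $\ge12$ |
|---|---|---|---|---|
| $G$ is larger than | $1.60$ | $1.80$ | $1.92$ | $2$ |
| $\pi\cot\frac{\pi}{p+2}-p$ is smaller than | $1.59$ | $1.67$ | $1.73$ | $2$ |

The last column uses $\cot z<1/z$. Thus $p+G>\pi/\sqrt{\sigma_p^*}$, and (3) and (9) give $\sigma<\sigma_p^*$.

**Case 3: $p\ge5$ is odd and there is a crossing.** One split gives two blocks of total size $p-1$. By concavity, $G\ge E(1)+E(p-2)\ge E(1)+E(3)>1.1$. On the other hand, $\sin z\ge z-z^3/6$ gives

$$\frac{\pi}{\sqrt{\sigma_p^*}}\le\frac{p+1}{1-\frac{\pi^2}{24(p+1)^2}}<p+1.07.$$

Again (3) and (9) give $\sigma<\sigma_p^*$.

**Case 4: $p=3$ and there is a crossing.** The split gives $t_0<t_1<t_2<t_0+\pi$, where $[t_1,t_2]$ is a link, and $[t_0,t_1]$ and $[t_2,t_0+\pi]$ are links of both types. Put $x_j=(-1)^jx(t_j)$ and $u_j=(-1)^ju(t_j)$. Five of the six numbers $-\langle u_i,x_j\rangle$ with $i\ne j$ are at most $\gamma$, and the sixth is at most $1$. After exchanging the labels $1$ and $2$ if necessary, the sixth is $-\langle u_2,x_1\rangle$.

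There are positive $\lambda_j$ with sum $1$ such that $\sum_j\lambda_jx_j=0$. Scalar products with $u_0$ and $u_1$ give $\lambda_0,\lambda_1\le\gamma/(1+\gamma)$. The scalar product with $u_2$ gives $\lambda_2\le\gamma\lambda_0+\lambda_1\le\gamma$. Hence $1\le2\gamma/(1+\gamma)+\gamma$, so $\gamma\ge\sqrt2-1$ and $\sigma\le2-\sqrt2=\sigma_3^*$. □

## 3 Extensions of the Linearization

The first extension shows that nonconvex or discontinuous functions cannot save pieces. The second gives an upper bound without the symmetry assumption.

### 3.1 Linearization in the Objective Function

Say that $f:\mathbb R^2\to\mathbb R$ has $p$ pieces if the plane is covered by $p$ convex sets on each of which $f$ is affine. Continuity is not required.

**Corollary 10.** *Let $p\ge3$ and $\epsilon\ge0$. A function $f$ with $p$ pieces and $\|x\|\le f(x)\le(1+\epsilon)\|x\|$ on $\mathbb R^2$ exists if and only if $\epsilon\ge\epsilon_p(K)$. It exists for every norm if and only if $\epsilon\ge\epsilon_p^*$.*

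*Proof.* If $\epsilon\ge\epsilon_p(K)$, take the function $F$ of Section 2.1.

Conversely, let $R_1,\dots,R_p$ be the pieces of $f$. The convex sets $C_i=\{x\in R_i:f(x)\ge1\}$ cover $\partial K$ and avoid the interior of $\gamma K$. For each nonempty $C_i$, choose a closed half-plane that contains $\gamma K$ and whose interior misses $C_i$. Their intersection $P$ contains $\gamma K$, and its interior misses $\partial K$. So $P$ satisfies (1) and has at most $p$ sides. Theorem 8 gives the last statement. □

Dividing $f$ by $1+\epsilon$ gives the same result for underestimators.

### 3.2 Extension to Asymmetric Constraints

**Proposition 11.** *Let $K$ be any planar convex body with the origin in its interior, and let $\epsilon>0$. If $p\ge3$ and $p^2\ge|K||K^\circ|(1+1/\epsilon)$, then $K$ has an inner approximation with at most $p$ sides and error at most $\epsilon$.*

*Proof.* By taking limits in $K$ and $\epsilon$, assume $K$ smooth. Dilate it so that $|K|=|K^\circ|$. Define $H_i(s)$ as the first parameter after $s$ at which the relevant scalar product reaches $\gamma$.

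The first paragraph of the proof of Lemma 1 still produces $P$ when $U^p(s)\ge s+2\pi$. Lemma 4 also remains valid. Indeed, one of the two vectors turns by less than $\pi$, since its scalar product with a fixed vector stays positive, and both determinants are then positive by (5).

If $U^p(s)<s+2\pi$, a full turn strictly contains $2p$ consecutive links. Then $2p\sqrt\sigma<2\sqrt{|K||K^\circ|}$, contrary to the assumption. □

We do not claim that this count is exact for asymmetric bodies.

## 4 Application to the Beam Layout Problem

In the beam layout problem of Camino et al. [2019], stations must lie in the beams that serve them. Beams that share a reflector must not overlap after enlargement by a factor $\kappa$. Suppose all footprints are translates of one symmetric convex body $K$. The constraints are then $\|y-c\|\le1$ for a station $y$ and its beam center $c$, and $\|c-c'\|\ge2\kappa$ for two centers.

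By Theorem 8, the first can be modeled with $p$ inequalities and the second with a disjunction of $p$ inequalities. Every solution of the resulting MILP is feasible. Conversely, the MILP retains every layout that satisfies these constraints with a margin factor $1+\epsilon_p^*$, whatever the shape $K$.

The directions must be adapted to $K$. Take $K=[-1,1]^2$ and its supporting half-planes whose normals are at the odd multiples of $\pi/p$. They all contain $(1+\tan\frac\pi p,0)$. Equally spaced supporting directions, which are optimal for the disk, can thus give an error of at least $\tan\frac\pi p$.

The table evaluates these formulas for the values of $p$ used by Duguet et al. [2022].

| $p$ | 4 | 8 | 12 | 16 | 20 |
|---|---|---|---|---|---|
| Disk or ellipse, optimal error | 0.414 | 0.082 | 0.035 | 0.020 | 0.012 |
| Worst norm, optimal error $\epsilon_p^*$ | 0.500 | 0.118 | 0.055 | 0.032 | 0.021 |
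| Worst norm, equally spaced directions, lower bound | 1.000 | 0.414 | 0.268 | 0.199 | 0.158 |

An error of $1\%$ requires $23$ pieces for the disk and exactly $30$ for the worst norm.

## 5 Conclusion

We have determined, for every relative error, the minimum number of pieces that suffices to linearize any norm of the plane. The count applies to inner approximations, outer approximations and objective functions. Regular polygons are extremal, and they need asymptotically $\sqrt2$ times as many pieces as the disk. We leave open the exact count for asymmetric bodies and its analogue in higher dimension. The effect of the adapted directions on MILP solution times has not been tested.
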